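# Sample splitting with long memory

Claude

*Autonomous unpublished manuscript*

Sample splitting is justified for dependent data whenever the joint law of two separated blocks is contiguous to the product of their laws. This paper determines when this happens for multivariate linear processes. We assume that the angle between past and future is positive, and that the Wold innovations are independent and identically distributed with a positive density, finite Fisher information and a finite fourth moment. Two blocks of length $n$, separated by $r_n\le n$ observations, are then contiguous to independent blocks if and only if the excess mean square errors of the linear predictors of orders $r_n,\dots,r_n+n-1$ have a bounded sum. For stationary invertible fractional ARIMA processes with such innovations and non-zero memory, the blocks are never asymptotically independent, yet contiguity holds exactly when the gap is of order $n$. The result yields a splitting scheme that evaluates every observation. The scheme is applied to a partially linear model with long memory, under rate conditions on the nuisance estimates.

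*Keywords:* canonical correlation; contiguity; cross-fitting; finite predictor; fractional ARIMA process; Helson–Szegő condition; partially linear model.

## 1. Introduction

Let $\{X_t:t\in\mathbb Z\}$ be a stationary process. Intervals will be sets of integers, and $X_I$ stands for $(X_t)_{t\in I}$. Given integers $0\le r_n\le n$, put

$$Q_n=\mathcal L(X_{(-n,0]},X_{(r_n,r_n+n]}),\qquad \tilde Q_n=\mathcal L(X_{(-n,0]})\times\mathcal L(X_{(r_n,r_n+n]}),$$

and let $\tau_n=\sup_C|Q_n(C)-\tilde Q_n(C)|$ be their variational distance. We want to know when $\langle Q_n\rangle$ is contiguous to $\langle\tilde Q_n\rangle$.

The problem comes from sample splitting. Bickel (1982) and Schick (1986) estimated an influence function from one part of an independent sample and evaluated it on another. The symmetric version is now called cross-fitting (Chernozhukov *et al.* 2018). Schick (2001) extended it to Markov chains by observing that contiguity is enough. Indeed, contiguity says precisely that every remainder which is negligible for independent blocks is negligible for the actual ones.

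Schick's ergodicity condition gives the stronger conclusion $\tau_n\to0$, and for Markov chains there is little room between the two properties. There $\tau_n$ is the coefficient of absolute regularity at lag $r_n+1$. If the chain is mixing in the sense of ergodic theory, these coefficients either tend to 0 or all equal 1; see Berbee (1979) and Bradley (2005). Later work on splitting has mostly used weak dependence or stability of the estimates; see Lunde (2019), Semenova *et al.* (2023) and Cao and Leung (2025). Zhai *et al.* (2026) allow long memory for a particular procedure, split conformal regression. This suggests a question. *Which processes, and which gaps, give contiguity without asymptotic independence?*

We answer it for linear processes satisfying conditions (C0)–(C2) below, which require a positive angle between past and future and regular innovations. Let $\delta_k$ be the increase in mean square error when $X_0$ is predicted linearly from $k$ past values instead of the whole past. Our main result is that contiguity holds if and only if

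$$\sum_{k=r_n}^{r_n+n-1}\delta_k=O(1).\tag{1.1}$$

If $r_n\to\infty$, then $\tau_n\to0$ if and only if this sum tends to 0. Fractional ARIMA processes with non-zero memory have $\delta_k$ of exact order $1/k$, so they lie between the two properties. A gap equal to a fixed fraction of $n$, however small, gives contiguity. Any gap $o(n)$, including the logarithmic gap recommended for geometrically ergodic chains, makes the two laws asymptotically singular.

The closest earlier results are Gaussian. For $r_n=0$, (1.1) is the classical condition that past and future have finite mutual information; see Ibragimov and Rozanov (1978). Norros and Saksman (2009) proved that the increments of fractional Brownian motion on separated intervals have finite mutual information. By self-similarity, this gives contiguity for fractional Gaussian noise with suitable proportional gaps. Bai and Taqqu (2017) and Betken and Wendler (2018) bounded the largest canonical correlation between blocks of a long memory series. Our criterion requires neither Gaussianity nor a particular form of the spectral density, and it is necessary as well as sufficient.

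Section 2 states the criterion and proves sufficiency by absorbing the influence of the past into a shift of later innovations. Such shifts were used by Pham and Tran (1985) to prove mixing of linear processes, and by Hairer (2005) to couple equations driven by fractional noise. Here the shift is spread over the gap so that its size is controlled by prediction errors. Necessity is proved in Section 3. Section 4 treats splitting into several parts and Markov chains driven by long memory inputs. Section 5 considers a partially linear model.

## 2. A contiguity result

In this section and the next,

$$X_t=\sum_{j=0}^\infty A_j\varepsilon_{t-j},\qquad t\in\mathbb Z.$$

The $\varepsilon_t$ are independent and identically distributed in $\mathbb R^p$ with mean zero and identity covariance matrix. The $p\times p$ matrices $A_j$ have square summable entries, and $A_0$ is the identity. A linear change of coordinates reduces any invertible $A_0$ to this case.

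Let $H_I$ be the closed span in $L_2(P)$ of the coordinates of $X_t$, $t\in I$. Put $H=H_{\mathbb Z}$ and let $\Pi_I$ be the orthogonal projection of $H$ onto $H_I$. The subscripts $\le s$ and $>s$ denote half-lines. For random vectors we write $\|x\|^2=E|x|^2$; operators and membership in $H_I$ are understood coordinatewise. We use the following conditions.

(C0) $\varepsilon_0\in H_{\le0}$, and the operator norm $\rho$ of $\Pi_{\le0}\Pi_{>0}$ is less than 1.

(C1) $\varepsilon_0$ has an almost everywhere positive density $g$ with finite Fisher information, that is, $\sqrt g$ has a square integrable weak gradient.

(C2) $E|\varepsilon_0|^4<\infty$.

The first part of (C0) says that the $\varepsilon_t$ are the Wold innovations. Their coordinates then form an orthonormal basis of $H$. The second part says that the angle between past and future is positive. It was characterized in terms of the spectral density by Helson and Szegő (1960), and for $p>1$ by Treil and Volberg (1997).

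Define

$$\delta_k=\min_{w\in H_{[-k,-1]}}\|X_0-w\|^2-p=\min_{w\in H_{[-k,-1]}}\|X_0-\varepsilon_0-w\|^2,\qquad k\ge0.\tag{2.1}$$

This sequence is non-increasing. Set

$$\Delta(r,l)=\sum_{k=r}^{r+l-1}\delta_k\quad\text{and}\quad\Delta_n=\Delta(r_n,n).$$

**Theorem 2.1.** *Suppose (C0)–(C2) hold and $0\le r_n\le n$.*

(a) *If $\langle\Delta_n\rangle$ is bounded, then $\langle Q_n\rangle$ and $\langle\tilde Q_n\rangle$ are mutually contiguous. Otherwise $\limsup\tau_n=1$, so that neither is contiguous to the other.*

(b) *If $r_n\to\infty$, then $\tau_n\to0$ if and only if $\Delta_n\to0$.*

(c) *If $\delta_k=O(1/k)$ and $\Delta_n\to\infty$, then $\tau_n\to1$.*

The proof is completed in Section 3. We call $X$ a fractional ARIMA process with memory $d\in(-1/2,1/2)$ if $\sum_jA_jz^j=(1-z)^{-d}\psi(z)$, where $\psi$ is a rational matrix function that is finite and invertible on the closed unit disc.

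**Corollary 2.2.** *Let $X$ be a fractional ARIMA process with memory $d\ne0$ satisfying (C1) and (C2), and let $0\le r_n\le n$. Then $\langle Q_n\rangle$ and $\langle\tilde Q_n\rangle$ are mutually contiguous if and only if $\liminf r_n/n>0$. The distance $\tau_n$ does not tend to 0, and it tends to 1 if $r_n/n\to0$.*

**Proof.** The transfer function is outer, and the spectral density lies between two positive multiples of $|1-e^{i\lambda}|^{-2d}$ times the identity. Hence (C0) follows from Helson and Szegő (1960). Theorem 6.5 of Inoue *et al.* (2018) gives $\delta_k=pd^2/k+O(k^{-2})$. Thus $\Delta_n$ lies between two positive multiples of $\log(1+n/(r_n+1))$, and Theorem 2.1 applies. If $\tau_n$ tended to 0, then (a) would force $r_n\to\infty$ and (b) would give $\Delta_n\to0$, which is false. $\square$

**Remark.** For $p=1$, $1+\delta_k=\prod_{j>k}(1-\alpha_j^2)^{-1}$, where the $\alpha_j$ are the partial autocorrelations. So (1.1) is equivalent to

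$$\sum_{j>r_n}\min(j-r_n,n)\,\alpha_j^2=O(1).$$

The criterion is not comparable with strong mixing. Gaussian fractional ARIMA processes with $d>0$ are not strongly mixing. On the other hand, the Gaussian solution of

$$X_t=\sum_{j\ge1}(2j^2)^{-1}X_{t-2^j}+\varepsilon_t$$

has a positive continuous spectral density. It therefore satisfies (C0) and is strongly mixing (Kolmogorov and Rozanov 1960). But $\delta_k\ge c\sum_{2^j>k}j^{-4}$ for some $c>0$, so no gaps $r_n\le n$ give contiguity.

**Remark.** Neither the angle condition nor (C1) can simply be omitted. If $X_t=\varepsilon_t-\varepsilon_{t-1}$, then $\delta_k=1/(k+1)$, although a gap of 1 gives independence. If $X_t=X_{t-1}/2+\varepsilon_t$ with $\varepsilon_t=\pm1$, then $\delta_k=0$ for $k\ge1$, although each observation determines the earlier ones and $\tau_n=1$.

We now prove sufficiency. Under (C0), $x\in H_{\le s}$ and $y\in H_{>s}$ satisfy

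$$\|x+y\|^2\ge(1-\rho^2)\max(\|x\|^2,\|y\|^2).$$

Hence $H$ is the direct sum of these two spaces. The associated oblique projections $T_{\le s}$ and $T_{>s}$ have norms at most $(1-\rho^2)^{-1/2}$. Put $T_{(s,t]}=T_{>s}T_{\le t}$. For every interval $I$, the operator $T_I$ maps $X_t$ to $1_I(t)X_t$, has range $H_I$, and has norm at most $K=(1-\rho^2)^{-1}$.

Let $s<t$. Since $\varepsilon_t$ is orthogonal to $H_{\le s}$ and $X_t-\varepsilon_t\in H_{\le t-1}$, we have

$$\Pi_{\le s}T_{>s}\varepsilon_t=-T_{\le s}\varepsilon_t=X_t-\varepsilon_t-w_{s,t},\tag{2.2}$$

where $w_{s,t}=T_{>s}(X_t-\varepsilon_t)\in H_{(s,t-1]}$. Also, $T_{\le s}\varepsilon_t=-T_{\le s}(X_t-\varepsilon_t-w)$ for every $w\in H_{(s,t-1]}$. Thus (2.1) gives

$$\|T_{\le s}\varepsilon_t\|\le K\delta_{t-s-1}^{1/2}.\tag{2.3}$$

**Lemma 2.3.** *Suppose (C0) holds. Let $r\ge0$, $l\ge1$ and $N=r+l$. There are random vectors $u_1,\dots,u_N$ in $H_{\le0}$ such that*

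$$X_t=\sum_{j=0}^{t-1}A_j(\varepsilon_{t-j}+u_{t-j}),\qquad r<t\le N,\tag{2.4}$$

*and*

$$\sum_{t=1}^N\|u_t\|^2\le K^2\bigl(2\omega_r+\Delta(r,l)\bigr),\qquad\text{where }\ \omega_r=\frac1{r+1}\Bigl(\sum_{k=0}^r\delta_k^{1/2}\Bigr)^2.\tag{2.5}$$

**Proof.** The operator $\bar T=(r+1)^{-1}\sum_{s=0}^rT_{>s}$ vanishes on $H_{\le0}$ and is the identity on $H_{>r}$. Set $u_t=\Pi_{\le0}\bar T\varepsilon_t$. We have $\sum_{j<t}A_j\varepsilon_{t-j}=X_t-\Pi_{\le0}X_t$. Hence, for $t>r$,

$$\sum_{j=0}^{t-1}A_ju_{t-j}=\Pi_{\le0}\bar T(X_t-\Pi_{\le0}X_t)=\Pi_{\le0}X_t.$$

This proves (2.4). As $T_{>s}\varepsilon_t=0$ for $s\ge t$, (2.2) and (2.3) yield

$$\|u_t\|\le\frac K{r+1}\sum_{s=0}^{\min(r,t-1)}\delta_{t-s-1}^{1/2}.$$

By monotonicity of $\delta_k$, we obtain $\|u_t\|^2\le K^2\omega_r/(r+1)$ for $t\le2r$ and $\|u_t\|^2\le K^2\delta_{t-r-1}$ for $t>2r$. Summation gives (2.5). $\square$

For $v\in\mathbb R^{pN}$, let $G_v$ be the law of $(\varepsilon_1,\dots,\varepsilon_N)+v$. The next lemma is a uniform version of a classical fact about square summable shifts; compare Shepp (1965).

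**Lemma 2.4.** *Suppose (C1) holds, and put $L^2=\int|\nabla\sqrt g|^2$. The variational distance between $G_v$ and $G_{v'}$ is at most $L|v-v'|$. Moreover, for all $B,\eta>0$ there is an $\eta'>0$, not depending on $N$, such that $|v-v'|\le B$ and $G_{v'}(C)\le\eta'$ imply $G_v(C)\le\eta$.*

**Proof.** By translation we may take $v'=0$. For $y\in\mathbb R^p$, write $g_y=g(\cdot-y)$. Then $\int(\sqrt{g_y}-\sqrt g)^2\le L^2|y|^2$. The first claim follows because the squared Hellinger distance is subadditive over products.

For the second claim it suffices to show that $\langle G_{v_n}\rangle$ is contiguous to $\langle G_0\rangle$ whenever $|v_n|\le B$, with $N$ allowed to depend on $n$. By Theorem 1 of Oosterhoff and van Zwet (1979), this holds if the squared Hellinger distances of the factors have bounded sums and

$$\sum_t\int g_{v_{n,t}}1[g_{v_{n,t}}\ge c_ng]\to0\quad\text{whenever }c_n\to\infty.\tag{2.6}$$

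Only (2.6) remains to be checked. The functions $\varphi_y=(\sqrt{g_y}-\sqrt g)/|y|$, $0<|y|\le B$, form a relatively compact subset of $L_2(\mathbb R^p)$, since $y\mapsto\sqrt{g_y}$ is $L_2$-continuous and is differentiable at 0. For $c\ge4$,

$$\int g_y1[g_y\ge cg]\le4|y|^2\int\varphi_y^2\,1[g_y\ge cg].$$

The set $\{g_y\ge cg\}$ has probability at most $1/c$ under $g$. As $g$ is positive, compactness shows that the last integral tends to 0 as $c\to\infty$, uniformly in $y$. This gives (2.6). $\square$

The sufficient condition holds for the entire past and does not need (C2).

**Theorem 2.5.** *Suppose (C0) and (C1) hold and $\delta_k=O(1/k)$. Let $r_n\ge0$ and $l_n\ge1$ be integers such that $\Delta(r_n,l_n)$ is bounded. Then*

$$\langle\mathcal L(X_{\le0},X_{(r_n,r_n+l_n]})\rangle\quad\text{and}\quad\langle\mathcal L(X_{\le0})\times\mathcal L(X_{(r_n,r_n+l_n]})\rangle$$

*are mutually contiguous. Their variational distance tends to 0 if, in addition, $k\delta_k\to0$, $r_n\to\infty$ and $\Delta(r_n,l_n)\to0$.*

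**Proof.** Let $e=(\varepsilon_t)_{t\le0}$, and let $e'$ be an independent copy. The vector $u=(u_1,\dots,u_N)$ of Lemma 2.3 is a function of $e$. Let $u'$ be the same function of $e'$. By (2.4), the block equals $\Lambda((\varepsilon_1,\dots,\varepsilon_N)+u)$ for a non-random linear map $\Lambda$.

For a measurable set $C$, put $C_e=\{z:(X_{\le0},\Lambda z)\in C\}$. The joint law and the product law assign to $C$ the probabilities

$$Q(C)=E\,G_u(C_e)\quad\text{and}\quad\tilde Q(C)=E\,G_{u'}(C_e).$$

We have $E|u-u'|^2=2E|u|^2$. Lemma 2.4 and Markov's inequality therefore give

$$Q(C)\le2E|u|^2/B^2+\eta+\tilde Q(C)/\eta',$$

and the same bound with $Q$ and $\tilde Q$ interchanged. They also give $|Q(C)-\tilde Q(C)|\le L(2E|u|^2)^{1/2}$. Finally, $\omega_r$ is bounded if $k\delta_k$ is bounded, and $\omega_r\to0$ if $k\delta_k\to0$. Both claims now follow from (2.5). $\square$

## 3. Necessity

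We assume (C0) throughout this section. Let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. For intervals $I$ and $J$, at least one of them finite, set

$$\kappa(I,J)=\|\Pi_I\Pi_J\|_2.$$

Its square is the sum of the squared canonical correlations of $X_I$ and $X_J$. It is symmetric, increases with $I$ and $J$, and is unchanged when both are translated by the same amount. Put

$$\kappa_n=\kappa((-n,0],(r_n,r_n+n])\quad\text{and}\quad b_m=\kappa((-\infty,0],(m,2m]).$$

We shall pass from $\tau_n$ to $\kappa_n$, then to $b_m$, and finally to $\Delta_n$.

**Lemma 3.1.** *Suppose (C2) holds, and put $c=3+E|\varepsilon_0|^4$. Then*

$$(1-\tau_n)\kappa_n^2\le4c\quad\text{and}\quad(1-2\tau_n)\kappa_n^2\le2c\tau_n.$$

**Proof.** We may assume $\kappa_n>0$. Let $\{x_i\}$ and $\{y_j\}$ be orthonormal bases of the spaces spanned by the two blocks. Consider the statistic $S=\sum_{i,j}E(x_iy_j)\,x_iy_j$. Under $\tilde Q_n$ it has mean 0 and variance $\kappa_n^2$.

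Under $Q_n$ its mean is $\kappa_n^2$. Expanding $x_i$ and $y_j$ in the innovations, with convergence in $L_4$, gives $S=\sum_{s,t}\varepsilon_s^\top M_{st}\varepsilon_t$ with $\sum_{s,t}\|M_{st}\|_2^2=\kappa_n^2$. The terms of

$$S-ES=\sum_t(\varepsilon_t^\top M_{tt}\varepsilon_t-\operatorname{tr}M_{tt})+\sum_{s<t}\varepsilon_s^\top(M_{st}+M_{ts}^\top)\varepsilon_t$$

are orthogonal, so the variance is at most $(c-1)\kappa_n^2$. Chebyshev's inequality for the event $\{S>\kappa_n^2/2\}$ gives the first claim. The second follows from the Cauchy–Schwarz inequality:

$$\kappa_n^4=\Bigl(\int S\,d(Q_n-\tilde Q_n)\Bigr)^2\le2\tau_n\int S^2\,d(Q_n+\tilde Q_n)\le2\tau_n(\kappa_n^4+c\kappa_n^2).\qquad\square$$

We shall have to add contributions from all dyadic scales, and the triangle inequality is too crude for this. The positive angle gives a power saving. The argument goes back to Gurarii and Gurarii (1971) and James (1972). Let

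$$\gamma=\tfrac12\log_2(2+2\rho)<1.$$

**Lemma 3.2.** *Let $I_1,\dots,I_M$ be disjoint finite intervals, and let $R_1,\dots,R_M$ be operators on $H$ with $\|R_i\|_2\le c$. Suppose that $R_i=T_{I_i}R_i$ for all $i$, or that $R_i=R_iT_{I_i}$ for all $i$. Then $\|\sum_iR_i\|_2\le2cM^\gamma$.*

**Proof.** Let $T$ be $T_{\le s}$ or its adjoint. Let $x$ belong to the range of $T$ and $y$ to its kernel. Then $(1-\rho^2)\|x\|^2\le\|x+\lambda y\|^2$ for every real $\lambda$. Minimizing over $\lambda$ gives $|E(xy)|\le\rho\|x\|\|y\|$. Suppose that $R'$ maps into the range of $T$ and $R''$ into its kernel. Summing over an orthonormal basis, we find

$$\|R'+R''\|_2\le2^\gamma\max(\|R'\|_2,\|R''\|_2).$$

Arrange the intervals in increasing order, and append zero operators until their number is a power of 2. This at most doubles $M$. In the first case, apply the last inequality to the two halves of the sum and iterate. In the second case, do the same with the adjoints. $\square$

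Two inequalities for $\kappa$ will be used. If an interval $I$ is partitioned into intervals $I_i$ and $J$ is finite, then

$$\kappa(I,J)\le K\sum_i\kappa(I_i,J).\tag{3.1}$$

For finite partitions this follows from $\Pi_J\Pi_I=\sum_i\Pi_J\Pi_{I_i}T_{I_i}\Pi_I$. For infinite ones, pass to the limit along finite intervals increasing to $I$.

If $J_1,\dots,J_M$ are disjoint subintervals of a finite interval $J$, then

$$\sum_{i=1}^M\kappa(I,J_i)\le2M^\gamma\kappa(I,J).\tag{3.2}$$

To see this, put $R_i=\Pi_{J_i}\Pi_I/\kappa(I,J_i)$, omitting zero terms. The left-hand side of (3.2) is the Hilbert–Schmidt inner product of $\sum_iR_i$ with $\Pi_J\Pi_I$. Now use Lemma 3.2.

**Lemma 3.3.** *If $0\le r_n\le n$ for all $n$, there is a constant $C$, depending only on $\rho$, such that $b_m\le C\sup_{k\ge m}\kappa_k$ for all $m\ge2$.*

**Proof.** We first bound $a_l=\kappa((-4l,-l],(0,l])$ for $l\ge2$. Let $h=\lfloor l/2\rfloor$. Cut the two intervals into at most nine and three pieces, respectively, each of length at most $h$.

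Take one piece from each, and let $k$ be the number of integers between them. Then $k\ge l\ge2h$. After translation, the pieces lie in $(-h,0]$ and $(k,k+h]$. A further translation by $-\max(h-r_k,0)$ places them in $(-k,0]$ and $(r_k,r_k+k]$; here we use $r_k\le k$. Two applications of (3.1) give

$$a_l\le27K^2\sup_{k\ge l}\kappa_k.\tag{3.3}$$

Next, $b_m=\kappa((-\infty,-m],(0,m])$. Partition the half-line into $(-2m,-m]$ and the intervals $(-4l,-2l]$ with $l=2^jm$, $j\ge0$. For $0\le i<2^j$, the translate of $(-4l,-2l]$ by $im$ lies in $(-4l,-l]$. The corresponding translates of $(0,m]$ partition $(0,l]$. Thus (3.2) yields

$$2^j\kappa((-4l,-2l],(0,m])\le2\cdot2^{j\gamma}a_l.$$

By (3.1),

$$b_m\le Ka_m+2K\sum_{j\ge0}2^{-j(1-\gamma)}a_{2^jm}.$$

The claim follows from (3.3). $\square$

**Lemma 3.4.** *With $r=r_n$,*

$$\Delta_n^{1/2}\le K^2(\kappa_n+b_n)+\frac{2K\sqrt p}{(r+1)^{1-\gamma}}+4K\sum_{j\ge0:\,2^j<r}\Bigl(\frac{2^j}{r+1}\Bigr)^{1-\gamma}b_{2^j}.\tag{3.4}$$

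**Proof.** Consider the operator

$$R=\frac1{r+1}\sum_{s=0}^r\Pi_{\le s}T_{(s,s+r+n]}.$$

Let $r<t\le r+n$. Then $T_{(s,s+r+n]}\varepsilon_t=T_{>s}\varepsilon_t$ for $0\le s\le r$. By (2.2), $R\varepsilon_t=X_t-\varepsilon_t-w$ for some $w\in H_{(0,t-1]}$. Hence $\|R\varepsilon_t\|^2\ge\delta_{t-1}$ by (2.1). The innovations are orthonormal, so summation over $t$ gives $\Delta_n\le\|R\|_2^2$.

To bound $\|R\|_2$, partition $(0,r+n]$ into $(r,r+n]$, the singleton $\{1\}$ if $r\ge1$, and the sets $(m,2m]\cap(0,r]$ with $m=2^j<r$. A piece $J$ contributes to $R$ the average over $s$ of the operators $\Pi_{\le s}T_{s+J}$. Each of these has Hilbert–Schmidt norm at most $K\kappa((-\infty,0],J)$.

For $J=(r,r+n]$, split the past at $-n$. Then (3.1) gives $\kappa((-\infty,0],J)\le K(\kappa_n+b_n)$. This accounts for the first term in (3.4).

For $J=\{1\}$, we have $\kappa((-\infty,0],J)\le\sqrt p$, and the sets $s+J$ are disjoint. Lemma 3.2 gives the second term.

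For $J\subset(m,2m]$, group the indices $s$ by their residue modulo $m$. Each of the $m$ groups has at most $2(r+1)/m$ members, and within a group the sets $s+J$ are disjoint. By Lemma 3.2, the contribution of $J$ has norm at most

$$\frac m{r+1}\,2Kb_m\Bigl(\frac{2(r+1)}m\Bigr)^\gamma\le4K\Bigl(\frac m{r+1}\Bigr)^{1-\gamma}b_m.$$

This gives the last term. $\square$

**Proof of Theorem 2.1.** Since $r_n\le n$, we have $n\delta_{2n}\le\Delta_n$. The sufficiency statements in (a) and (b) therefore follow from Theorem 2.5.

Suppose $\limsup\tau_n<1$, as is the case under contiguity in either direction. Then $\kappa_n$ is bounded by Lemma 3.1, $b_m$ is bounded by Lemma 3.3, and $\Delta_n$ is bounded by Lemma 3.4. This proves (a).

If $\tau_n\to0$, Lemmas 3.1 and 3.3 give $\kappa_n\to0$ and $b_m\to0$. When $r_n\to\infty$, all three terms in (3.4) tend to 0. This proves (b).

If $\delta_k=O(1/k)$, then $\Delta(n,n)$ is bounded, so contiguity holds with gaps equal to $n$. The argument for (a) shows that $b_m$, which does not depend on the gaps, is bounded. Now return to the given gaps. If $\Delta_n\to\infty$, then $\kappa_n\to\infty$ by (3.4), and $\tau_n\to1$ by Lemma 3.1. This proves (c). $\square$

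**Remark.** Necessity concerns the transfer of *all* negligible statistics from independent blocks to the actual ones. A particular estimate may tolerate a shorter gap.

## 4. The $q$-split

Call a stationary process $W$ *splittable* if the laws of $(W_{\le0},W_{(r_n,r_n+l_n]})$ and the products of their two marginals are mutually contiguous whenever $r_n\to\infty$ and $l_n=O(r_n)$.

By Theorem 2.5, a linear process satisfying (C0) and (C1) is splittable if $\delta_k=O(1/k)$. Under (C2) this condition is also necessary, by Theorem 2.1. In particular, every fractional ARIMA process satisfying (C1) is splittable; for $d=0$, $\delta_k$ decays geometrically.

Mutual contiguity is transitive and is preserved by Markov kernels, and hence by products with a common factor. Thus a measurable function $f(W_t)$ of a splittable process is splittable, and so is a vector of finitely many independent splittable processes.

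Discarding a gap of order $n$ would cost efficiency. We therefore remove it only from the data used to estimate the influence function, as in the remark after Lemma 3.1 of Schick (2001). Fix an integer $q\ge2$ and $0<c<1/q$. For $i=1,\dots,q$, put

$$I_i=((i-1)n/q,\,in/q]\quad\text{and}\quad I_i'=\{t\in(0,n]:\operatorname{dist}(t,I_i)>cn\}.$$

Let $\tilde W$ be an independent copy of $W$.

**Theorem 4.1.** *If $W$ is splittable, then $\langle\mathcal L(W_{I_i},W_{I_i'})\rangle$ and $\langle\mathcal L(W_{I_i},\tilde W_{I_i'})\rangle$ are mutually contiguous for each $i$. Consequently, if measurable functions $h$ and $z_{n,i}$ satisfy*

$$z_{n,i}(W_{I_i},\tilde W_{I_i'})=\sum_{t\in I_i}h(W_t)+o_p(n^{1/2}),\qquad i=1,\dots,q,$$

*then*

$$\frac1n\sum_{i=1}^qz_{n,i}(W_{I_i},W_{I_i'})=\frac1n\sum_{t=1}^nh(W_t)+o_p(n^{-1/2}).$$

**Proof.** The set $I_i'$ has a left part and a right part, one of which may be empty. Use splittability to detach the right part from everything before it, and then to detach $I_i$ from the left part. The joint law of the three blocks is thus mutually contiguous with the product of their laws. By marginalization, the same holds for the two outer blocks. Transitivity gives the first claim, and the second follows from it. $\square$

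Splittability passes from an input process to a Markov chain driven by it. With constant input and $\nu$ the stationary law, (4.1) below is condition (B0) of Schick (2001).

**Theorem 4.2.** *Let $\{(\xi_t,W_t)\}$ be stationary with standard Borel state spaces. Suppose that the conditional law of $\xi_t$ given $W$ and $\xi_{\le t-1}$ is $M_{W_t}(\xi_{t-1},\cdot)$, and that $\xi_{\le0}$ and $W_{>0}$ are conditionally independent given $W_{\le0}$. Suppose also that, for some probability measure $\nu$,*

$$\beta_k=E\sup_C|M_{W_1}\cdots M_{W_k}(\xi_0,C)-\nu M_{W_1}\cdots M_{W_k}(C)|\to0.\tag{4.1}$$

*If $W$ is splittable, then so is $(\xi,W)$.*

**Proof.** Let $r_n\to\infty$, $l_n=O(r_n)$ and $s_n=\lfloor r_n/2\rfloor$. The law of $(W_{\le0},W_{(s_n,r_n+l_n]})$ is mutually contiguous with the product of its marginals. Apply the following kernel to both laws. From the first component, generate $\xi_{\le0}$ by its conditional law. Independently, start a chain with law $\nu$ at time $s_n$, run it with the inputs in the second component, and retain the states and inputs on $(r_n,r_n+l_n]$.

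The resulting laws are mutually contiguous. By stationarity, they lie within variational distance $\beta_{r_n-s_n}$ of the joint law of $(\xi,W)_{\le0}$ and $(\xi,W)_{(r_n,r_n+l_n]}$ and of the corresponding product law, respectively. This distance tends to 0. $\square$

## 5. Estimation in a partially linear model with long memory

Suppose we observe $(Y_t,D_t,Z_t)$, $t=1,\dots,n$, where

$$Y_t=\theta D_t+\phi(Z_t)+U_t,\qquad D_t=\mu(Z_t)+V_t.$$

We assume that the processes $Z$, $U$ and $V$ are independent. The process $Z$ is splittable with marginal law $F$, and the unknown functions $\phi$ and $\mu$ belong to $L_2(F)$, whose norm we denote by $\|\cdot\|_F$. The errors $U$ and $V$ are non-zero multiples of scalar fractional ARIMA processes satisfying (C1). Their memories $d_U,d_V\ge0$ satisfy $d_U+d_V<1/2$.

Let $\hat\phi_i$ and $\hat\mu_i$ be any estimates computed from the observations in $I_i'$. We use the estimate of Chernozhukov *et al.* (2018) with the split of Section 4:

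$$\hat\theta_n=\frac{\sum_{i=1}^q\sum_{t\in I_i}(D_t-\hat\mu_i(Z_t))(Y_t-\hat\phi_i(Z_t))}{\sum_{i=1}^q\sum_{t\in I_i}(D_t-\hat\mu_i(Z_t))D_t}.$$

**Theorem 5.1.** *In this model suppose that, for $i=1,\dots,q$,*

$$\|\hat\mu_i-\mu\|_F=o_p(n^{-d_U}),\qquad\|\hat\phi_i-\phi\|_F=o_p(n^{-d_V})$$

*and*

$$\|\hat\mu_i-\mu\|_F\,\|\hat\phi_i-\phi\|_F=o_p(n^{-1/2}).$$

*Then*

$$n^{1/2}\Bigl(\hat\theta_n-\theta-\frac1n\sum_{t=1}^n\frac{U_tV_t}{EV_0^2}\Bigr)\xrightarrow{P}0.$$

**Proof.** The process $(Z,U,V)$ is splittable. Fix $i$, and write $f_1=\hat\mu_i-\mu$ and $f_2=\hat\phi_i-\phi$. Suppose first that these functions are computed from an independent copy. This does not affect the assumed rates.

The autocovariances of $U$ satisfy $\sum_{|k|\le n}|E(U_0U_k)|=O(n^{2d_U})$. Writing $E^*$ for expectation given the copy, we obtain

$$E^*\Bigl(\sum_{t\in I_i}f_1(Z_t)U_t\Bigr)^2\le\|f_1\|_F^2\sum_{s,t\in I_i}|E(U_sU_t)|=o_p(n).\tag{5.1}$$

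The same holds with $f_2$ and $V$ in place of $f_1$ and $U$. Moreover,

$$E^*\sum_{t\in I_i}|f_1(Z_t)f_2(Z_t)|\le n\|f_1\|_F\|f_2\|_F,\qquad E^*\sum_{t\in I_i}|f_1(Z_t)D_t|\le n\|f_1\|_F\|D_0\|.$$

It follows that

$$\sum_{t\in I_i}(V_t-f_1(Z_t))(U_t-f_2(Z_t))=\sum_{t\in I_i}U_tV_t+o_p(n^{1/2})$$

and $\sum_{t\in I_i}f_1(Z_t)D_t=o_p(n)$. By Theorem 4.1, both statements hold for the actual estimates. Hence

$$\hat\theta_n-\theta=\frac{\sum_{t=1}^nU_tV_t+o_p(n^{1/2})}{\sum_{t=1}^nV_tD_t+o_p(n)}.$$

The ergodic theorem for $V_t^2$, together with the bound in (5.1) applied to $\mu$ and $V$, gives $n^{-1}\sum_tV_tD_t\to EV_0^2$ in probability. Finally, $U_tV_t$ has mean zero and autocovariances of order $O(k^{2d_U+2d_V-2})$. These are summable, so $\sum_tU_tV_t=O_p(n^{1/2})$. The result follows. $\square$

**Remark.** If $d_U$ and $d_V$ are less than $1/4$, the rate $o_p(n^{-1/4})$ familiar from independent observations suffices for both estimates. No stability or entropy condition is imposed on them, and the dependence in the covariate process is restricted only by splittability.
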